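\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\so}{\sigma_{\mathrm{opt}}}
\newcommand{\tauo}{\tau_{\mathrm{opt}}}
\newcommand{\nm}[1]{\lVert #1\rVert}

\begin{document}
\title[Self-concordance is hard to approximate]{Self-concordance is hard to approximate within a doubly exponential factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that it is hard for the universal theory of the reals, and hence co-NP-hard, to tell whether a convex quartic polynomial on $\R^n$ is self-concordant with parameter one or with no parameter at all. When a parameter is known to exist, approximating the best one within a factor of $2^{2^{n/4}}$ is just as hard. The degree is the least possible and the factor is optimal up to the constant $1/4$. We also obtain an infinite gap for convex cubics on a ball.
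\end{abstract}
\maketitle

\section{Introduction}

The polynomial-time theory of interior-point methods, due to Nesterov and Nemirovskii \cite{NN}, rests on the self-concordance inequality. Lim \cite[Theorem~5.3]{Lim} proved that this inequality is hard to verify: it is co-NP-hard to decide whether a cubic polynomial satisfies it at the origin with a prescribed parameter. His reduction, however, separates values of the parameter only by a factor of $1+1/\mathrm{poly}(n)$. Multiplying a function by $c$ divides its parameter by $c$, so an error of this size is harmless. His theorem leaves open whether one can efficiently estimate the parameter, or at least recognize that a convex function has one.

We will show that both tasks are intractable. Our main result (Theorem~\ref{thm:main}) concerns quartic polynomials that are known to be convex on $\R^n$ and have polynomially bounded integer coefficients. It is $\forall\R$-hard to distinguish those that are self-concordant with parameter $1$ from those that are not self-concordant with any parameter. Here $\forall\R\supseteq\text{co-NP}$ is the class of the universal theory of the reals. If a parameter is promised to exist, it is $\forall\R$-hard to tell whether the best one is at most $1$ or at least $2^{2^{n/4}}$ (Theorem~\ref{thm:approx}). These results are sharp in three respects: the problems belong to $\forall\R$, a convex polynomial of lower degree on $\R^n$ is quadratic, and a factor of $2^{2^{O(n)}}$ is achieved by always answering $1$.

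For cubics, the class considered in \cite{Lim}, we prove that the gap between $1$ and $\infty$ is co-NP-hard on a ball of convexity. We also prove that the existence of a parameter on that ball and Lim's original problem at the origin are both $\forall\R$-complete. Further consequences concern arbitrary domains, logarithmic barriers, and second-order self-concordance.

The closest earlier results are of two kinds. The first are exact decision results. Bl\"aser, Dutta, and Jindal \cite{BDJ} proved that nonnegativity of biquadratic forms and convexity of quartics are $\forall\R$-complete, sharpening \cite{AOPT}. Majumdar \cite{Maj} gave an $\exists\R$-hardness result for the spectral norm of tensors of order at least four. Our statement about cubics at the origin is a short step from \cite{BDJ}. What is new here is the gap, for functions whose convexity is not in question.

Results of the second kind concern approximation of the spectral norm of a $3$-tensor, which governs the parameter at a single point. NP-hardness is known for inverse polynomial accuracy \cite{HL}, and constant factors are hard under subexponential-time reductions from \textsc{3sat} \cite{HM}. We do not improve these factors at a single point. Nor could such an improvement yield our results: at a point with positive definite Hessian, the parameter can be approximated within $O(n)$ in polynomial time \cite{HLZ}.

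Our proof expresses the optimal parameter of a certain quartic exactly in terms of the smallest singular value along a matrix pencil. It then builds a pencil that is either singular somewhere or uniformly far from singular. We borrow three devices. Convexifying a biquadratic form by adding separate quartics in its two groups of variables comes from \cite{AOPT}. Comparing the residual of a system with the last term of a repeated squaring chain is used by Schaefer and \v{S}tefankovi\v{c} \cite[Lemma~2.7]{SS}. Turning a sum of squares into a cubic form is due to Nesterov; see \cite[Theorem~3.2]{Lim}.

\section{Self-concordance in low degree}\label{sec:sc}

We keep the normalization of \cite{Lim}. The norm $\nm{\cdot}$ is Euclidean, $\nm{\cdot}_F$ is the Frobenius norm, and $B$ is the open unit ball.

\begin{definition}[Nesterov--Nemirovskii]
Let $\Omega\subseteq\R^n$ be open and convex. A function $f\in C^3(\Omega)$ is \textbf{self-concordant} with parameter $\sigma>0$ at $x\in\Omega$ if, for every $h\in\R^n$,
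\begin{equation}\label{eq:sc}
\nabla^2f(x)(h,h)\ge0\quad\text{and}\quad[\nabla^3f(x)(h,h,h)]^2\le4\sigma[\nabla^2f(x)(h,h)]^3.
\end{equation}
We write $\so(f,x)$ for the infimum of such $\sigma$, and $\so(f,\Omega)=\sup_{x\in\Omega}\so(f,x)$. The infimum of the empty set is $\infty$.
\end{definition}

Thus $f$ is self-concordant on $\Omega$ with parameter $\sigma$ exactly when $\so(f,\Omega)\le\sigma$. This quantity is unchanged by an invertible affine change of variables, and $\so(cf,\Omega)=\so(f,\Omega)/c$ for $c>0$. It is the supremum of the optimal parameters of the restrictions of $f$ to lines.

Let $\varphi$ be a convex polynomial of degree at most four on $\R$. Then $\varphi''$ is nonnegative and of degree at most two, so
\begin{equation}\label{eq:line}
\varphi''(s)=a+c(s-s_0)^2,\qquad a,c\ge0,
\end{equation}
where $c$ is $12$ times the coefficient of $s^4$ in $\varphi$.

\begin{lemma}\label{lem:line}
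We have $(\varphi''')^2\le4c\varphi''$. If $c=0$, then $\so(\varphi,\R)=0$. If $a,c>0$, then $\so(\varphi,\R)=4c/(27a^2)$. If $a=0<c$, then $\so(\varphi,I)=\infty$ for every open interval $I$ containing $s_0$.
\end{lemma}

\begin{proof}
Put $u=c(s-s_0)^2$. Then $(\varphi''')^2=4cu$, which gives the first two claims. Where $\varphi''>0$ we have $(\varphi''')^2/[4(\varphi'')^3]=cu/(a+u)^3$. For $a>0$ this is largest at $u=a/2$. For $a=0<c$ it is unbounded as $u\to0$.
\end{proof}

For cubics we use Banach's theorem \cite{Ban}: if $T$ is a symmetric $3$-tensor and $\nu=\max_{\nm h=1}T(h,h,h)$, then $|T(h_1,h_2,h_3)|\le\nu\nm{h_1}\nm{h_2}\nm{h_3}$ for all $h_1,h_2,h_3$.

\begin{lemma}\label{lem:cubic}
Let $f(x)=\frac12\nm x^2+\frac16T(x,x,x)$, with $T$ and $\nu$ as above. Then $\so(f,0)=\nu^2/4$. If $\nu\le1$, then $f$ is convex on $B$ and
\[
\so(f,B)=\frac{\nu^2}{4(1-\nu)^3},
\]
read as $\infty$ when $\nu=1$.
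\end{lemma}

\begin{proof}
For a unit vector $h$ we have $\nabla^3f(x)(h,h,h)=T(h,h,h)$ and
\[
\nabla^2f(x)(h,h)=1+T(x,h,h)\ge1-\nu\nm x.
\]
This gives the value at $0$, the convexity, and the upper bound on $\so(f,B)$. For the lower bound, choose $h$ with $T(h,h,h)=\nu$, put $x=-sh$, and let $s$ increase to $1$.
\end{proof}

\section{Minimizing a singular value over a pencil}\label{sec:pencil}

A \emph{pencil} is an affine family $M(w)=M_0+w_1M_1+\dots+w_dM_d$ of real matrices, which need not be square. Suppose they have $N$ columns. Put
\[
\delta(w)=\min_{\nm v=1}\nm{M(w)v},\qquad\delta=\inf_{w\in\R^d}\delta(w),\qquad\gamma=1+\sum\nolimits_{i=0}^d\nm{M_i}_F^2.
\]
We attach to $M$ the following quartic in $n=d+N$ variables:
\begin{equation}\label{eq:fM}
f_M(w,z)=\nm{M(w)z}^2+\gamma(1+\nm w^2)^2+\gamma\nm z^4.
\end{equation}

\begin{theorem}\label{thm:pencil}
The polynomial $f_M$ is convex on $\R^n$. Moreover:
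\begin{enumerate}[\upshape(i)]
\item If $\delta\le1$, then $\so(f_M,\R^n)=4\gamma/(9\delta^4)$, read as $\infty$ when $\delta=0$.
\item If $D\ge1$ and $\delta(w)\ge1/D$, then $\so(f_M,(w,z))\le3\gamma D^4$ for every $z$.
\item If $\delta(w)=0$, then $\so(f_M,\Omega)=\infty$ for every open convex $\Omega$ containing $(w,0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $M'(u)=\sum_{i=1}^du_iM_i$, $\beta=\gamma-1$, and $\rho=(1+\nm w^2)^{1/2}$. By the Cauchy--Schwarz inequality, the operator norms of $M(w)$ and $M'(u)$ are at most $\sqrt\beta\,\rho$ and $\sqrt\beta\,\nm u$. The second derivative of $\nm{M(w)z}^2$ in the direction $h=(u,v)$ is
\begin{align*}
2\nm{M(w)v+M'(u)z}^2+4\langle M(w)z,M'(u)v\rangle
&\ge2\nm{M(w)v}^2-8\beta\rho\nm u\nm z\nm v\\
&\ge2\nm{M(w)v}^2-4\beta(\rho^2\nm u^2+\nm z^2\nm v^2).
\end{align*}
The second derivatives of $(1+\nm w^2)^2$ and $\nm z^4$ in this direction are $4\rho^2\nm u^2+8\langle w,u\rangle^2$ and $4\nm z^2\nm v^2+8\langle z,v\rangle^2$. Hence
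\begin{equation}\label{eq:hess}
\nabla^2f_M(w,z)(h,h)\ge4\nm u^2+2\nm{M(w)v}^2,
\end{equation}
and $f_M$ is convex.

The homogeneous quartic part of $f_M$, evaluated at $h$, is
\[
\nm{M'(u)v}^2+\gamma\nm u^4+\gamma\nm v^4\le\gamma\nm h^4.
\]
So the restriction $\varphi$ of $f_M$ to any line with unit direction has $c\le12\gamma$ in \eqref{eq:line}. If $0<\delta\le1$, then \eqref{eq:hess} gives $a\ge2\delta^2$, and Lemma~\ref{lem:line} gives $\so(f_M,\R^n)\le4\gamma/(9\delta^4)$.

On the other hand, for a unit vector $v$,
\begin{equation}\label{eq:special}
f_M(w,sv)=\gamma\rho^4+\nm{M(w)v}^2s^2+\gamma s^4.
\end{equation}
This restriction has $a=2\nm{M(w)v}^2$, $c=12\gamma$, and $s_0=0$. Lemma~\ref{lem:line} now gives (iii). Taking the supremum over $w$ and $v$ gives the lower bound in (i).

Finally, at a point as in (ii), inequality \eqref{eq:hess} gives $\varphi''\ge2/D^2$ in every unit direction. Therefore $(\varphi''')^2\le48\gamma\varphi''\le12\gamma D^4(\varphi'')^3$.
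\end{proof}

\section{Complexity theory over the reals}\label{sec:ct}

We work in the Turing model with Karp reductions. The class $\exists\R$ consists of the problems that reduce to deciding an existential sentence about integer polynomials over $\R$. The class $\forall\R$ consists of their complements. One has $\text{co-NP}\subseteq\forall\R\subseteq\mathrm{PSPACE}$; see \cite{SS} for background.

For a class $\mathcal C$, we say it is \emph{$\mathcal C$-hard to distinguish} one property from another if every problem in $\mathcal C$ has a reduction taking \textsc{yes} instances to the first property and \textsc{no} instances to the second. Coefficients are \emph{small} if they are integers bounded in absolute value by a fixed polynomial in the number of variables.

A \emph{quadratic map} has the form $g(x)=(x^\top G_1x,\dots,x^\top G_mx)$ with symmetric matrices $G_l$. In this article the $G_l$ always have integer entries. We write
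\[
g(x,x')=(x^\top G_lx')_{l=1}^m,\qquad\nm g_F^2=\sum\nolimits_l\nm{G_l}_F^2,\qquad\mu(g)=\min_{\nm x=1}\nm{g(x)}.
\]
Note that $\nm{g(x,x')}\le\nm g_F\nm x\nm{x'}$. Our reductions start from the following standard facts, whose short proofs we include.

\begin{lemma}\label{lem:start}
For quadratic maps $g:\R^p\to\R^m$ with $p\ge2$ and with $m$ and $\nm g_F$ polynomially bounded in $p$, it is
\begin{enumerate}[\upshape(a)]
\item $\forall\R$-hard to distinguish $\mu(g)>0$ from $\mu(g)=0$;
\item co-NP-hard to distinguish $\mu(g)\ge2$ from $\mu(g)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) It is $\exists\R$-complete to decide whether a system of equations of the forms $x_i=1$, $x_i+x_j=x_l$, and $x_ix_j=1$ has a solution with every $x_i\in[1/2,2]$ \cite{AAM}. Replace these equations by the forms $x_0(x_i-x_0)$, $x_0(x_i+x_j-x_l)$, and $x_ix_j-x_0^2$. For each $i\ge1$ add a variable $s_i$ and the form $(2x_i-x_0)(2x_0-x_i)-s_i^2$. The added forms exclude nonzero common zeros with $x_0=0$, and a common zero with $x_0=1$ exists exactly when the system is solvable. Doubling all the forms makes their matrices integral.

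(b) Positive one-in-three \textsc{3sat} is NP-complete \cite[Problem~LO4]{GJ}. It asks for $s\in\{\pm1\}^{p-1}$ with $1+s_i+s_j+s_l=0$ for each of a given set of triples. Take the forms $x_i^2-x_0^2$ for all $i\ge1$, and $x_0(x_0+x_i+x_j+x_l)$ for all the triples. A solution $s$ gives the common zero $(1,s)$.

Suppose there is no solution, and let $\varepsilon$ be the norm of the vector of these forms at $x$. Choose signs $s_i$ with $s_ix_ix_0\ge0$. Then $|x_0(x_i-s_ix_0)|\le|x_i^2-x_0^2|\le\varepsilon$. Some triple has $|1+s_i+s_j+s_l|\ge2$, so $2x_0^2\le4\varepsilon$. Hence every $x_i^2\le3\varepsilon$ and $\nm x^2\le3p\varepsilon$. Multiplying all the forms by $6p$ gives $\mu(g)\ge2$.
\end{proof}

In case (a) a positive $\mu(g)$ may be very small. We bound it with the following special case of \cite[Theorem~1]{JPT}.

\begin{theorem}[Jeronimo--Perrucci--Tsigaridas]\label{thm:jpt}
Let $p\ge2$ and $H\ge2p+2$. Suppose a polynomial of degree at most four has integer coefficients of absolute value at most $H$ and is positive on the unit sphere of $\R^p$. Then its minimum there is at least $(2^{4-p/2}H4^p)^{-p8^p}$.
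\end{theorem}

Define $\eta_0=1$ and $\eta_j=\eta_{j-1}^2/4$, so that $\eta_j=4^{1-2^j}$. The coefficients of $\nm{g(x)}^2$ have absolute value at most $24\nm g_F^2$. Suppose that
\begin{equation}\label{eq:k}
k\ge6p+L,\qquad\text{where }L=\lceil\log_2(24\nm g_F^2+2p+2)\rceil.
\end{equation}
Then $p8^p(2p+4+L)\le2^k$. Theorem~\ref{thm:jpt} with $H=2^L$ therefore gives
\begin{equation}\label{eq:sep}
\mu(g)>0\quad\Longrightarrow\quad\mu(g)\ge2^{-2^{k-1}}\ge2\eta_k.
\end{equation}

\section{Complexity of deciding self-concordance of quartics}\label{sec:main}

The bound \eqref{eq:sep} is doubly exponentially small, so we cannot make it large by rescaling the coefficients. Instead we enlarge the system until it satisfies an error bound with an absolute constant. The unbounded variables of a pencil will then do the rescaling.

Let $g$ be a quadratic map on $\R^p$, let $k\ge0$, and put $N=1+p+k$. Write $z=(t,x,y)\in\R\times\R^p\times\R^k$ and $z'=(x,y)$, with the convention $y_0=t$. Define the quadratic map
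\begin{equation}\label{eq:q}
q(z)=\bigl(g(x),\;\nm{z'}^2-t^2,\;4ty_1-y_0^2,\;\dots,\;4ty_k-y_{k-1}^2\bigr).
\end{equation}

\begin{lemma}\label{lem:chain}
The map $q$ has the following properties.
\begin{enumerate}[\upshape(i)]
\item If $\mu(g)=0$, then $q$ has a zero with $t=1$, $\nm{z'}=1$, and $y_k=\eta_k$.
\item If $\mu(g)>0$, then $|ty_k|\le\bigl(5+2\eta_k/\mu(g)\bigr)\nm{q(z)}$ for all $z$.
\item In either case, $|ty_k|\le5\nm{q(z)}+\eta_kt^2$ for all $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take $t=1$ and $y_j=\eta_j$, so that $\nm y<1$. Then take a zero $x$ of $g$ with $\nm x^2=1-\nm y^2$.

Claims (ii) and (iii) are trivial when $t=0$. By homogeneity we may assume $t=1$. Put $\varepsilon=\nm{q(z)}$, so that $\nm x^2+\nm y^2\le1+\varepsilon$. If $\varepsilon\ge1/4$, then $|y_k|\le\sqrt{1+\varepsilon}\le5\varepsilon$, and both claims hold.

Suppose $\varepsilon<1/4$. Then $\nm y^2\le5/4$, and the last $k$ components of $q$ give
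\[
4\nm y\le(1+\nm y^4)^{1/2}+\varepsilon<\tfrac74+\tfrac14.
\]
Hence $\nm y<1/2$ and $\nm x^2\ge1-\varepsilon-\nm y^2\ge1/2$. Since $|y_{j-1}+\eta_{j-1}|\le2$, we also have
\[
4|y_j-\eta_j|\le|y_{j-1}^2-\eta_{j-1}^2|+\varepsilon\le2|y_{j-1}-\eta_{j-1}|+\varepsilon.
\]
Induction from $y_0=\eta_0$ gives $|y_j-\eta_j|\le\varepsilon/2$ for all $j$. Thus $|y_k|\le\eta_k+\varepsilon/2$, which proves (iii). For (ii), observe that $\varepsilon\ge\nm{g(x)}\ge\mu(g)/2$, so $\eta_k\le2\eta_k\varepsilon/\mu(g)$.
\end{proof}

The next construction applies to any quadratic map $q$ in the variables $z$. Let $w=(\xi,\zeta)\in\R^N\times\R^{N-1}$, and let $\xi_0$ be the coordinate of $\xi$ in the position of $t$. Write $\xi\wedge z=(\xi_iz_j-\xi_jz_i)_{i<j}$. Define a pencil of integer matrices by
\begin{equation}\label{eq:M}
M(w)z=\bigl(\xi\wedge z,\;\;q(\xi,z),\;\;\xi_0y_k-t,\;\;t\zeta-z',\;\;\langle\zeta,z'\rangle-t\bigr).
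\end{equation}
Taking $w=0$ and $t=0$ shows that $\delta\le1$. If $t=1$, $\nm{z'}=1$, and $y_k\ne0$, then
\begin{equation}\label{eq:witness}
M(z/y_k,\,z')\,z=\bigl(0,\;q(z)/y_k,\;0,\;0,\;0\bigr).
\end{equation}
In the other direction, an error bound for $q$ keeps the pencil away from singularity.

\begin{lemma}\label{lem:robust}
Let $C>0$ and $\eta\ge0$. Suppose that $|ty_k|\le C\nm{q(z)}+\eta t^2$ for all $z$. Then
\[
\delta(w)\ge\frac1{9+4C(1+\nm q_F)}\qquad\text{whenever }\eta\nm w\le\tfrac12.
\]
In particular, if $\eta=0$ this holds for all $w$.
\end{lemma}

\begin{proof}
Fix $z\ne0$ and put $\varepsilon=\nm{M(w)z}$. Write $\xi=\lambda z+e$ with $e\perp z$. The first block of \eqref{eq:M} gives $\nm e\nm z=\nm{\xi\wedge z}\le\varepsilon$. The second gives
\[
|\lambda|\nm{q(z)}\le\nm{q(\xi,z)}+\nm{q(e,z)}\le(1+\nm q_F)\varepsilon.
\]
By the third block and the hypothesis,
\[
|t|\le\varepsilon+|\lambda||ty_k|+\nm e\nm z\le\bigl(2+C(1+\nm q_F)\bigr)\varepsilon+\eta|\lambda|t^2.
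\]
Since $|\lambda t|\le\nm\xi\le\nm w$, the last term is at most $|t|/2$. So $|t|\le(4+2C(1+\nm q_F))\varepsilon$.

The last two blocks give
\[
\nm{z'}^2-t^2=t\bigl(\langle\zeta,z'\rangle-t\bigr)-\langle z',t\zeta-z'\rangle\le\nm z\varepsilon.
\]
Therefore $\nm z^2\le\nm z\varepsilon+2t^2$. It follows that $\nm z\le\varepsilon+2|t|\le(9+4C(1+\nm q_F))\varepsilon$.
\end{proof}

With $M$ as in \eqref{eq:M} and $f_M$ as in \eqref{eq:fM}, put
\begin{equation}\label{eq:fq}
D=33+24\lceil\nm q_F\rceil,\qquad f_q=3\gamma D^4f_M.
\end{equation}
The choice of $D$ makes the bound of Lemma~\ref{lem:robust} at least $1/D$ whenever $C\le6$. The polynomial $f_q$ is a convex quartic in $n=3N-1$ variables. It can be computed from $q$ in polynomial time, and its coefficients are integers polynomially bounded in $N$ and $\nm q_F$. By Theorem~\ref{thm:pencil}(i),
\begin{equation}\label{eq:value}
\so(f_q,\R^n)=\frac4{27(D\delta)^4}.
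\end{equation}
Write $R_n=2^{2^{n/4}}$. When \eqref{eq:k} holds, we have $n=3k+3p+2\le4k$, and so
\begin{equation}\label{eq:R}
R_n\le2^{2^k}\le1/(2\eta_k).
\end{equation}

\begin{theorem}\label{thm:main}
For convex quartic polynomials $f$ on $\R^n$ with small coefficients, it is $\forall\R$-hard to distinguish
\[
\so(f,\R^n)\le1\qquad\text{from}\qquad\so(f,\R^n)=\infty.
\]
This remains true if $f$ is known to be self-concordant with parameter $1$ at every point of norm at most $R_n$.
\end{theorem}

\begin{proof}
Take $g$ from Lemma~\ref{lem:start}(a), the least $k$ satisfying \eqref{eq:k}, and $q$ from \eqref{eq:q}. The reduction outputs $f_q$.

If $\mu(g)>0$, then \eqref{eq:sep} and Lemma~\ref{lem:chain}(ii) give $|ty_k|\le6\nm{q(z)}$ for all $z$. Lemma~\ref{lem:robust} gives $\delta\ge1/D$, and \eqref{eq:value} gives $\so(f_q,\R^n)\le4/27$.

If $\mu(g)=0$, then Lemma~\ref{lem:chain}(i) and \eqref{eq:witness} give $\delta=0$. Hence $\so(f_q,\R^n)=\infty$.

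In either case, Lemma~\ref{lem:chain}(iii), Lemma~\ref{lem:robust}, and \eqref{eq:R} show that $\delta(w)\ge1/D$ for $\nm w\le R_n$. The last assertion now follows from Theorem~\ref{thm:pencil}(ii).
\end{proof}

Lim \cite[Section~5]{Lim} raised the possibility that a rational witness to the failure of \eqref{eq:sc} needs exponentially many bits. For self-concordance on $\R^n$ this does happen. Fix $g(x)=x_1^2-x_2^2$ and let $k$ grow. Then $f_q$ has no parameter, yet every point that refutes the parameter $1$ has norm greater than $R_n$.

We next move the failure into a prescribed domain. Hardness on a domain is stated in \cite[Corollary~5.4]{Lim} as a consequence of hardness at a point. That inference needs an argument, since \eqref{eq:sc} may hold at a point and fail nearby. The following supplies a reduction, with an infinite gap.

\begin{corollary}\label{cor:domain}
Let $\Omega_n\subseteq\R^n$ be open convex sets. Suppose that a ball in $\Omega_n$ with rational center and radius can be computed in time polynomial in $n$. For rational quartics $f$ that are convex on $\R^n$, it is
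\begin{enumerate}[\upshape(a)]
\item $\forall\R$-hard to distinguish $\so(f,\R^n)<\infty$ from $\so(f,\Omega_n)=\infty$;
\item co-NP-hard to distinguish $\so(f,\R^n)\le1$ from $\so(f,\Omega_n)=\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
After an affine change of variables, we may assume $2B\subseteq\Omega_n$. Take $g$ from the corresponding part of Lemma~\ref{lem:start} and form $f_q$ with $k=0$.

If $\mu(g)>0$, then Lemmas~\ref{lem:chain}(ii) and~\ref{lem:robust} give $\delta>0$. If $\mu(g)\ge2$, they give $\delta\ge1/D$. The required upper bounds follow from \eqref{eq:value}.

If $\mu(g)=0$, then Lemma~\ref{lem:chain}(i) and \eqref{eq:witness} give a point $w=(z,z')$ with $\delta(w)=0$ and $\nm w^2=3$. Now apply Theorem~\ref{thm:pencil}(iii).
\end{proof}

The same instances settle the question for the logarithmic barrier of a single convex constraint.

\begin{corollary}\label{cor:barrier}
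Let the input be a convex quartic $f$ with small coefficients and a polynomially bounded positive integer $\Lambda$ such that $\Omega=\{f<\Lambda\}$ is nonempty and bounded. Put $\Phi=-4\Lambda\log(\Lambda-f)$. It is co-NP-hard to distinguish $\so(\Phi,\Omega)\le1$ from $\so(\Phi,\Omega)=\infty$.
\end{corollary}

\begin{proof}
Take $f=f_q$ from the proof of Corollary~\ref{cor:domain}(b), and $\Lambda=49\gamma^2D^4$. By \eqref{eq:fM}, $f$ is nonnegative, and $\Omega$ is bounded and contains $0$.

Suppose $\mu(g)=0$. By \eqref{eq:special}, there is a line on which $f=48\gamma^2D^4+3\gamma^2D^4s^4$. On this line $\Phi$ equals a constant plus $12\Lambda s^4+O(s^8)$. So $(\Phi''')^2/(\Phi'')^3$ is unbounded as $s\to0$.

Suppose $\mu(g)\ge2$, so that $\so(f,\R^n)\le1$. Let $\varphi$ be the restriction of $f$ to a line. At a point of $\Omega$ on this line, put $\Delta=\Lambda-\varphi\in(0,\Lambda]$, $a=(\varphi''/\Delta)^{1/2}$, and $b=|\varphi'|/\Delta$. The function $\psi=-\log\Delta$ has $\psi''=a^2+b^2$ and
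\[
|\psi'''|\le|\varphi'''|/\Delta+3a^2b+2b^3\le2\sqrt\Lambda\,a^3+2(a^2+b^2)^{3/2}\le4\sqrt\Lambda\,(\psi'')^{3/2}.
\]
Here we used $(3a^2b+2b^3)^2\le4(a^2+b^2)^3$. Thus $\psi$ has parameter $4\Lambda$, and $\Phi$ has parameter $1$.
\end{proof}

\section{Complexity of deciding self-concordance of cubics}\label{sec:cubic}

We pass from quadratic maps to cubics by combining Nesterov's construction with Lagrange's identity.

Let $q\ne0$ be any quadratic map on $\R^N$, with matrices $Q_l$, and put $\kappa=\nm q_F^2$. Let $r$ be a quadratic form with integer coefficients, possibly zero. For $\alpha=(i,j)$, write $z^\alpha=z_iz_j$ and let $Q_{l,\alpha}$ be the corresponding entry of $Q_l$. Order these $N^2$ pairs arbitrarily. Lagrange's identity gives
\[
\sum\nolimits_l\sum\nolimits_{\alpha<\beta}(Q_{l,\alpha}z^\beta-Q_{l,\beta}z^\alpha)^2=\kappa\nm z^4-\nm{q(z)}^2.
\]
Let $P(z)$ be the vector consisting of the forms squared on the left, $3\kappa^2-\kappa$ copies of $\nm z^2$, and $r(z)$. Then $\nm{P(z)}^2=3\kappa^2\nm z^4-\nm{q(z)}^2+r(z)^2$. Define
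\begin{equation}\label{eq:cubic}
f(z,u)=\tfrac12(\nm z^2+\nm u^2)+\frac1{4\kappa}\langle u,P(z)\rangle.
\end{equation}
This cubic has polynomial size when $\kappa$ is polynomially bounded.

Splitting a unit vector as $\nm z^2=s$ and $\nm u^2=1-s$, we find
\[
\max_{\nm{(z,u)}=1}\langle u,P(z)\rangle=\max_{0\le s\le1}s\sqrt{1-s}\;\max_{\nm z=1}\nm{P(z)}=\frac2{3\sqrt3}\max_{\nm z=1}\nm{P(z)}.
\]
So $f$ has the form in Lemma~\ref{lem:cubic}, with
\begin{equation}\label{eq:nu}
\nu^2=\frac1{3\kappa^2}\max_{\nm z=1}\nm{P(z)}^2=1-\frac1{3\kappa^2}\min_{\nm z=1}\bigl(\nm{q(z)}^2-r(z)^2\bigr).
\end{equation}

\begin{theorem}\label{thm:cubic}
For cubic polynomials $f$ with small coefficients that are convex on $B$, it is
\begin{enumerate}[\upshape(a)]
\item $\forall\R$-hard to distinguish $\so(f,B)<\infty$ from $\so(f,B)=\infty$;
\item co-NP-hard to distinguish $\so(f,B)\le1$ from $\so(f,B)=\infty$.
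\end{enumerate}
Moreover, for every fixed rational $\sigma>0$, deciding whether a rational cubic with positive definite Hessian at the origin is self-concordant there with parameter $\sigma$ is $\forall\R$-complete.
\end{theorem}

\begin{proof}
For (a) and (b), apply \eqref{eq:cubic} to the map $g$ of Lemma~\ref{lem:start}, with $r=0$. Then $\nu^2=1-\mu(g)^2/(3\kappa^2)\le1$. By Lemma~\ref{lem:cubic}, $f$ is convex on $B$, and $\so(f,B)$ is finite exactly when $\mu(g)>0$. If $\mu(g)\ge2$, then $1-\nu\ge(1-\nu^2)/2\ge2/(3\kappa^2)$, so $\so(f,B)\le\kappa^6$. The reduction outputs $4\kappa^6f$, which has small coefficients.

The problem at the origin is in $\forall\R$, since \eqref{eq:sc} is a universal sentence. For hardness, let $q$ be the map in the proof of Theorem~\ref{thm:main}, and apply \eqref{eq:cubic} to $6q$ and $r=ty_k$. By Lemma~\ref{lem:chain} and \eqref{eq:sep}, the minimum in \eqref{eq:nu} is nonnegative if $\mu(g)>0$ and negative if $\mu(g)=0$. The cubic $f/(4\sigma)$ has optimal parameter $\sigma\nu^2$ at the origin. This is at most $\sigma$ exactly when $\mu(g)>0$.
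\end{proof}

In particular, the problem of \cite[Theorem~5.3]{Lim} is not in co-NP unless $\mathrm{NP}=\exists\R$.

\section{Inapproximability of a finite self-concordance parameter}\label{sec:approx}

Theorem~\ref{thm:main} does not exclude an algorithm that works only on self-concordant inputs. Adding one component to $q$ does.

\begin{theorem}\label{thm:approx}
For strongly convex, self-concordant quartic polynomials $f$ on $\R^n$ with small coefficients, it is $\forall\R$-hard to distinguish
\[
\so(f,\R^n)\le1\qquad\text{from}\qquad2^{2^{n/4}}\le\so(f,\R^n)<\infty.
\]
\end{theorem}

\begin{proof}
Take $g$, $k$, and $q$ as in the proof of Theorem~\ref{thm:main}, and put $\tilde q(z)=(q(z),y_k^2)$. The reduction outputs $f_{\tilde q}$. Below, $M$, $D$, and $\delta$ refer to $\tilde q$.

The map $\tilde q$ vanishes only at the origin. Indeed, a zero of $q$ with $t=0$ has $z'=0$, and one with $t\ne0$ has $y_k=\eta_kt\ne0$. By compactness of the sphere, there is a finite $C$ with $|ty_k|\le C\nm{\tilde q(z)}$ for all $z$. Lemma~\ref{lem:robust} gives $\delta>0$. So $f_{\tilde q}$ is always strongly convex by \eqref{eq:hess}, and self-concordant by \eqref{eq:value}.

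If $\mu(g)>0$, then $C=6$ works, because $\nm{\tilde q(z)}\ge\nm{q(z)}$. Hence $\so(f_{\tilde q},\R^n)\le4/27$.

If $\mu(g)=0$, take $z$ from Lemma~\ref{lem:chain}(i). It has $\nm z=\sqrt2$ and $\nm{\tilde q(z)}=\eta_k^2$, so \eqref{eq:witness} gives $\delta\le\eta_k/\sqrt2$. By \eqref{eq:k} we have $k\ge12$ and
\[
\nm{\tilde q}_F^2=\nm g_F^2+N+9k+1\le2^{k+1},
\]
whence $D\le2^k$. Now \eqref{eq:value} and \eqref{eq:R} give
\[
\so(f_{\tilde q},\R^n)\ge\frac{16}{27D^4\eta_k^4}\ge2^{8\cdot2^k-4k-9}\ge2^{2^k}\ge R_n.\qedhere
\]
\end{proof}

To see that this gap has the right order, we use the following case of effective quantifier elimination \cite[Theorem~14.16]{BPR}. Consider a formula with one free variable, $\ell$ existentially quantified variables, and a bounded number of integer polynomials of bounded degree with coefficients of at most $b$ bits. It is equivalent to a quantifier-free formula in univariate integer polynomials whose coefficients have at most $b2^{O(\ell)}$ bits.

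\begin{theorem}\label{thm:upper}
There is an absolute integer constant $K$ with the following property. Let $\Omega$ be $\R^n$ or $B$. Let $f$ be a polynomial of degree at most four that is convex on $\Omega$ and has integer coefficients of at most $b$ bits. If $0<\so(f,\Omega)<\infty$, then
\[
|\log_2\so(f,\Omega)|\le b2^{Kn}.
\]
\end{theorem}

\begin{proof}
Let $S$ be the set of real $\sigma$ for which some $x\in\Omega$ and $h\in\R^n$ violate the second inequality of \eqref{eq:sc}. Then $S\cap(0,\infty)=(0,\so(f,\Omega))$. The formula defining $S$ has $2n$ quantified variables and coefficients of $O(b+\log n)$ bits. As a boundary point of $S$, the number $\so(f,\Omega)$ is a root of a nonzero polynomial in the quantifier-free description of $S$. Cauchy's upper and lower bounds on nonzero roots give the claim.
\end{proof}

For self-concordant quartics with small coefficients, the constant estimate $1$ is therefore within a factor of $2^{2^{O(n)}}$ of the optimal parameter. By Theorem~\ref{thm:approx}, a polynomial-time algorithm with a factor of $2^{2^{o(n)}}$ would imply $\mathrm P=\mathrm{NP}=\exists\R$. This holds even if the algorithm reports only the logarithm of its estimate.

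\begin{corollary}\label{cor:complete}
Deciding whether a convex quartic is self-concordant on $\R^n$ with some parameter is $\forall\R$-complete. The same holds for convex cubics on $B$.
\end{corollary}

\begin{proof}
Hardness is given by Theorems~\ref{thm:main} and~\ref{thm:cubic}(a). For membership, clear denominators and put $J=Kn+\lceil\log_2b\rceil$. By Theorem~\ref{thm:upper}, a parameter exists exactly when $2^{2^J}$ is one. This is expressed by a universal sentence of polynomial length: for all $x,h,s_0,\dots,s_J$, if $x\in\Omega$, $s_0=2$, and $s_j=s_{j-1}^2$ for $1\le j\le J$, then \eqref{eq:sc} holds with $\sigma=s_J$.
\end{proof}

\section{Inapproximability of second-order self-concordance}

Following Jarre, in the normalization of \cite[Section~7]{Lim}, a convex function $f$ is \emph{self-concordant of order two} on $\R^n$ with parameter $\tau>0$ if
\[
\nabla^4f(x)(h,h,h,h)\le6\tau[\nabla^2f(x)(h,h)]^2\qquad\text{for all }x,h\in\R^n.
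\]
Let $\tauo(f,\R^n)$ be the infimum of such $\tau$. Lim \cite[Theorem~7.2]{Lim} showed that this inequality is co-NP-hard to check for a quartic at the origin. On the whole space we need no new reduction, because the two parameters of a convex quartic are proportional.

\begin{theorem}
Every convex quartic $f$ on $\R^n$ satisfies $\tauo(f,\R^n)=\frac94\so(f,\R^n)$. Consequently, for convex quartics with small coefficients, it is $\forall\R$-hard to distinguish $\tauo\le1$ from $\tauo=\infty$, and also from $2^{2^{n/4}}\le\tauo<\infty$.
\end{theorem}

\begin{proof}
Both parameters are suprema over lines, so consider a restriction $\varphi$ as in \eqref{eq:line}. It has $\varphi''''=2c$ and $\min\varphi''=a$. Its optimal second-order parameter is thus $0$ if $c=0$, is $c/(3a^2)$ if $a,c>0$, and is $\infty$ if $a=0<c$. Comparison with Lemma~\ref{lem:line} proves the identity. The \textsc{yes} instances in Theorems~\ref{thm:main} and~\ref{thm:approx} have $\so\le4/27$, and hence $\tauo\le1/3$. So the same reductions apply.
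\end{proof}

\section{Conclusion}

Self-concordance on a domain is much harder to estimate than self-concordance at a point. At a nondegenerate point, a factor of $O(n)$ can be achieved in polynomial time. For convex quartics on $\R^n$, the best achievable factor is doubly exponential unless $\mathrm P=\exists\R$. The difference comes from the Hessian, whose near degeneracy can occur at points that are hard to find. Knowing that a polynomial is convex, or even strongly convex, is thus no substitute for constructing it by rules that control the parameter, such as those of \cite{NN}.

We have not settled whether the optimal parameter of a cubic at a single point is NP-hard to approximate within a constant factor. That is the corresponding question for the spectral norm of a $3$-tensor, and to our knowledge it is open.

\end{document}
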